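# Reflective Grains of Truth for Exact Solomonoff Priors Require the Halting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyeth, Hutter, Leike and Taylor solve the grain of truth problem with the class of strategies computable from a reflective oracle, and their oracle can be chosen limit-computable. For priors such as $2^{-K}$, which are only lower semicomputable, they replace the Bayes mixture by a strategy that dominates it. We show that some replacement is unavoidable. For every reflective oracle, every universal lower semicomputable prior and every rational discount factor in $(0,1)$, the class contains an exactly Bayes-optimal strategy for repeated matching pennies if and only if the oracle computes the halting problem. No limit-computable reflective oracle does. Convergence is lost as well. If the oracle does not compute the halting problem, two such Bayesians who break ties by limit-computable rules are almost surely out of $\varepsilon$-Nash equilibrium infinitely often, with $\varepsilon$ depending only on the discount factor. The same condition on the oracle decides whether it can complete the weights to a probability distribution, and whether the exact Thompson sampler, with geometric discounting and unbounded resampling intervals, belongs to the class.

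## 1 Introduction

Bayesian players in a repeated game approach equilibrium when each prior gives positive weight to the strategies the others actually use [KL93]. Wyeth, Hutter, Leike and Taylor [WHLT25], extending [LTF16], meet this condition with the class $\mathcal P^O_{\rm refl}$ of strategies computable from a reflective oracle $O$ [FTC15]. Some reflective oracles are limit-computable, so the whole construction can be approximated.

The standard prior of algorithmic information theory gives the $e$-th machine weight $2^{-K(e)}$. These weights can only be approximated from below. For such priors, [WHLT25, Algorithm 1] builds a member $\zeta$ of the class that dominates the Bayes mixture, and the players respond to $\zeta$. For Thompson sampling the same paper assumes normalized weights, and leaves open whether the oracle can complete defective ones. We ask whether these concessions can be removed, and find that they cannot:

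> *With a limit-computable reflective oracle and a Solomonoff prior, no exactly Bayes-optimal strategy for repeated matching pennies lies in $\mathcal P^O_{\rm refl}$. Two such Bayesians with limit-computable tie-breaking converge to equilibrium with probability zero.*

This holds for every choice of universal machine and every rational discount factor in $(0,1)$.

**Solution overview.** Equilibrium in matching pennies requires randomization, and a Bayesian randomizes only at exact ties. A tie is an equation in the prior weights. Split the prior into the part enumerated by stage $s$ and the remaining *tail*. Universality lets us plant strategies of our choice in the tail (Section 4). If the tail is lopsided where the full prior is tied, then the enumerated part visibly violates the equation. The oracle can thus tell that the enumeration is unfinished. If it can tell this at every stage, it computes the total weight $W$, and with it the halting problem.

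The difficulty is that planting at a fixed place may simply destroy the ties there. The place must move to infinity, yet so slowly that a fixed share of every tail agrees on it. Section 5 achieves this in two steps. Strategies that play the digits of approximations to $W$ in reverse order give the oracle a way to bet on $W$. The logarithm of the bettor's record capital then chooses the place. The conclusion is that ties cannot persist under fair coin tossing. Section 6 reduces the play of Bayesians to that case.

**Contributions.** Theorem 5 determines exactly which reflective oracles give a grain of truth in matching pennies for a Solomonoff prior. Theorem 15 shows that the convergence theorem [WHLT25, Thm. 21] becomes false, for all other oracles, if $\zeta$ is replaced by the exact mixture. Theorem 17 answers the question about completed weights [WHLT25, Sec. 9] and treats Thompson sampling. None of this contradicts the theorems of [WHLT25], which use $\zeta$ or normalized weights.

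## 2 Mathematical Preliminaries

**Notation.** Two players choose actions in $\{0,1\}$ and observe both choices. A history is a string $h=a_1b_1\dots a_tb_t$, and its length is $|h|=t$. The first $t$ rounds of the random play are denoted $h_t$. A strategy gives a distribution $\pi(\cdot|h)$ on $\{0,1\}$ at each history. Two strategies induce a distribution $P^{\pi_1,\pi_2}$ on plays, and $U$ is the distribution induced by two fair coins. A *dyadic interval of level $\ell$* is an interval $[k2^{-\ell},(k+1)2^{-\ell})\subseteq[0,1)$. We abbreviate "lower semicomputable" to l.s.c.

**Reflective oracles.** Let $\lambda^O_T(\alpha|x)$ be the probability that the probabilistic machine $T$, with oracle $O$ and input $x$, outputs $\alpha$. The oracle is *reflective* [WHLT25, Def. 7] if for all $T,x$ there is a probability vector $\bar\lambda^O_T(\cdot|x)\ge\lambda^O_T(\cdot|x)$ with the following property. The query $(T,x,p,\alpha)$ is surely answered 1 when $p<\bar\lambda^O_T(\alpha|x)$, and surely answered 0 when $p>\bar\lambda^O_T(\alpha|x)$. For a standard enumeration $T_0,T_1,\dots$ of machines, the strategies $\nu_e=\bar\lambda^O_{T_e}$ make up $\mathcal P^O_{\rm refl}$.

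**Definition 1 (computability with an oracle).**

- A real-valued function is *$O$-estimable* if a machine with access to $O$, given an argument and a precision, returns with probability one a rational within that precision of the value.
- $O$ *computes the halting problem* if the indicator of the halting set is $O$-estimable.
- A strategy is *$O$-limit-computable* if it is the pointwise limit of a uniformly $O$-estimable sequence of strategies. This includes all limit-computable strategies and all of $\mathcal P^O_{\rm refl}$.

A strict inequality between $O$-estimable numbers can be verified in finite time. A machine can therefore *search* for an integer satisfying a condition built from finitely many such inequalities by "and" and "or". If there is a solution, the search returns one with probability one. Which solution it returns may be random.

We use three facts from [WHLT25, Thms. 8, 9 and 18].

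- **(R1)** The numbers $\bar\lambda^O_T(\alpha|x)$ are $O$-estimable, uniformly in $T,x,\alpha$. They equal $\lambda^O_T(\alpha|x)$ if $T$ outputs a symbol on input $x$ with probability one.
- **(R2)** A uniformly $O$-estimable family of strategies lies in $\mathcal P^O_{\rm refl}$, with computable indices. By padding, the indices can be taken distinct and above any computable bound.
- **(R3)** Under geometric discounting with a rational factor, an environment with $O$-estimable conditionals has an optimal strategy in $\mathcal P^O_{\rm refl}$, uniformly in the environment.

The next lemma is the argument of [LTF16, Cor. 7].

**Lemma 2 (limit-computable oracles).** *A limit-computable reflective oracle does not compute the halting problem.*

*Proof.* Otherwise a machine with access to $O$ can simulate any deterministic computation relative to the halting set. One such computation maps $T$ to a rational $r_T$ within $1/4$ of the probability that $O$ answers 1 to $(T,\epsilon,\frac12,1)$, where $\epsilon$ is the empty input. By the recursion theorem, some $T$ outputs 0 if $r_T>\frac12$ and outputs 1 otherwise. In the first case $O$ surely answers 0, and in the second it surely answers 1. Either contradicts the choice of $r_T$. ∎

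Some reflective oracles do compute the halting problem, since the completion of a non-halting machine can be prescribed arbitrarily [WHLT25, App. C].

## 3 The Grain of Truth Problem for Solomonoff Priors

**Problem statement.** In each round of matching pennies, player 1 receives 1 if the actions agree and player 2 receives 1 if they differ. The loser receives 0. Fix a rational $\gamma\in(0,1)$ and give the reward $k$ rounds ahead weight $(1-\gamma)\gamma^k$, for $k\ge0$. We describe player 1. Everything applies to player 2 with the roles exchanged and the winning action reversed.

**Definition 3 (Solomonoff prior).** A *Solomonoff prior* is an l.s.c. function $w:\mathbb N\to(0,1]$ with $W:=\sum_ew(e)\le1$ that is universal: for every summable l.s.c. $v\ge0$ there is $c>0$ with $w\ge cv$.

For instance, $w(e)=2^{-K(e)}$ qualifies for every optimal prefix machine [LV08].

Identify a strategy $\nu$ of the opponent with its likelihood $\nu(h)=\prod_{k\le|h|}\nu(b_k|h_{k-1})$. A *belief* is a summable nonnegative combination $\eta$ of such functions. The number $\eta(h,b):=\eta(hab)$ does not depend on $a$, and $\eta(h,0)+\eta(h,1)=\eta(h)$. A belief of total mass one is the likelihood of the strategy $\eta(b|h)=\eta(h,b)/\eta(h)$, which we set to $\frac12$ where $\eta(h)=0$.

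The unnormalized optimal values of a belief satisfy

$$V_\eta(h)=\max_aQ_\eta(h,a),\qquad Q_\eta(h,a)=(1-\gamma)\,\eta(h,a)+\gamma\sum_bV_\eta(hab).$$

A fair coin earns $\frac12$ against anything, and the value of each fixed strategy is linear in $\eta$. Hence for all beliefs $\eta$ and $R$,

$$V_\eta(h)\ge\tfrac12\eta(h),\qquad 0\le V_{\eta+R}(h)-V_\eta(h)\le R(h).\tag{1}$$

**Definition 4 (Bayes-optimality and ties).** The *Bayes mixture* of $w$ is $\xi=\sum_ew(e)\nu_e$. A strategy is *Bayes-optimal for $w$* if at every history it is supported on the maximizers of $Q_\xi(h,\cdot)$. A history is a *tie* if $Q_\xi(h,0)=Q_\xi(h,1)$. A Bayes-optimal strategy *breaks ties by* a strategy $\tau$ if it agrees with $\tau$ at all ties.

The mixture is positive everywhere, because the class contains the fair coin. Dividing $w$ by $W$ changes neither the ties nor the optimal strategies.

**Convergence.** Play *converges* along a path if, for every $\varepsilon>0$ and all large $t$, the continuation after $h_t$ plays $\varepsilon$-like some $\varepsilon$-Nash equilibrium [KL93]. Theorem 2 of [KL93] gives almost sure convergence when the players respond optimally to their beliefs and the true distribution of play is absolutely continuous with respect to each subjective one. About "$\varepsilon$-like" we need only that probabilities of events differ by $O(\varepsilon)$.

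In an $\varepsilon$-Nash equilibrium, the probability $p$ with which either player starts with action 1 satisfies

$$(1-\gamma)\,|p-\tfrac12|\le2\varepsilon.\tag{2}$$

Indeed, that player can secure $\frac12$, the opponent can secure $\frac12+(1-\gamma)|p-\frac12|$, and the payoffs sum to one. Convergence therefore forces both players' action probabilities to tend to $\frac12$.

**History of the problem.** Nachbar [Nac97] and Foster and Young [FY01] showed that prediction can conflict with optimization. The latter perturb payoffs at random so that exact ties disappear. Section 8 of [WHLT25] explains how reflective classes escape: the oracle influences the mixture and can make the ties exact. Our result says how much computational power this takes under Solomonoff weights.

The result for l.s.c. priors in [LTF16, Cor. 24] concerns a mixture completed by the oracle, as does [WHLT25]. More recently, Kusum [Kus26] studies predictors that belong to the reflective class and dominate it. Meulemans et al. [MNW+25] introduce an alternative to reflective oracles, which we do not treat. Leike and Hutter [LH15] study the computability of Bayes-optimal policies for mixtures of semimeasures, where no oracle can adjust the mixture. We know of no earlier lower bound for the exact mixture over a reflective class.

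**Example.** Finitely many ties prove nothing about the oracle. For $f\in\{0,1\}^n$, let $\nu_e^f$ be $\nu_e$ with both players' actions relabelled in the rounds $k$ where $f_k=1$. Using (R2), divide each weight $w(e)$ equally among indices of these $2^n$ strategies, keeping the index $e$ for $f=0^n$. The result is a Solomonoff prior. By symmetry, every history of length less than $n$ is a tie for it, whatever the oracle.

Our main result is the following equivalence, proved in Section 6.

**Theorem 5 (the price of a Solomonoff prior).** *Let $O$ be a reflective oracle and $\gamma\in(0,1)$ rational. Give each player of repeated matching pennies a Solomonoff prior over $\mathcal P^O_{\rm refl}$. The following are equivalent.*

1. *$O$ computes the halting problem.*
2. *Player 1's normalized mixture $\xi/W$ belongs to $\mathcal P^O_{\rm refl}$.*
3. *Player 1 has a Bayes-optimal strategy in $\mathcal P^O_{\rm refl}$.*
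4. *Some pair of Bayes-optimal strategies with $O$-limit-computable tie-breaking converges almost surely.*
5. *Some such pair converges with positive probability.*

*In particular, all five fail when $O$ is limit-computable.*

## 4 The Tail of a Solomonoff Prior

**Stages.** Each $w(e)$ is, uniformly in $e$, the sum of a computable infinite series of positive dyadic rationals. Interleave these series so that each index first appears after all smaller ones. Lay the terms end to end from 0, and cut each into finitely many dyadic intervals. This gives a computable partition of $[0,W)$ into dyadic intervals

$$I_u=[W_u,W_{u+1}),\qquad u=0,1,\dots$$

Each $I_u$ carries a label at most $u$, and $w(e)$ is the total length of the intervals labelled $e$. Let $w_s(e)$ count only the intervals with $u<s$. Thus $w_s(e)=0$ for $e\ge s$. Put

$$\xi_s=\sum_ew_s(e)\nu_e,\qquad R_s=\xi-\xi_s,\qquad\delta_s=W-W_s>0.$$

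The belief $\xi_s$ and its values are $O$-estimable uniformly in $s$, by (R1) and truncation of the discounted sum. The *tail* $R_s$ is a belief of total mass $\delta_s$.

The first lemma is Chaitin's argument for the halting probability [Cha75].

**Lemma 6 (total weight).** *$W$ is $O$-estimable if and only if $O$ computes the halting problem.*

*Proof.* The halting problem computes every l.s.c. real. For the converse, fix a pairing with $\langle k,t\rangle\ge t$. Let $v(\langle k,t\rangle)=2^{-k}$ if program $k$ halts in exactly $t$ steps, and let $v$ vanish elsewhere. Take a rational $c>0$ with $w\ge cv$. If program $k$ halts in $t\ge s$ steps, then $\delta_s\ge c2^{-k}$. So it suffices to search for $s$ with $\delta_s<c2^{-k}$ and run the program for $s$ steps. ∎

When $O$ does not compute the halting problem, $W$ is in particular irrational.

**Lemma 7 (planting).** *Let $e(n,u)\ge u$ be a computable injection, defined for $n\ge1$ and $u\ge0$. There is $c>0$ such that*

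$$(w-w_s)(e(n,u))\ge c\,|I_u|/n^2\qquad\text{for all $n$ and all $u\ge s$.}$$

*Consequently, for every uniformly $O$-estimable family of strategies $\mu_{n,u}$ there is $c>0$ such that, for all $n$ and $s$,*

$$R_s\ge\frac c{n^2}\sum_{u\ge s}|I_u|\,\mu_{n,u}.$$

*Proof.* Apply universality to the function with $v(e(n,u))=|I_u|/n^2$ and $v=0$ elsewhere. For $u\ge s$ we have $w_s(e(n,u))=0$. The second claim follows from (R2). ∎

The planted strategies may themselves use the numbers $\xi_s(h)$. This is not circular: $O$ and $w$ are already fixed, and the lemma only identifies weight that $w$ has.

We next compare approximation errors with $\delta_s$. Ratios of this kind were studied for halting probabilities by Barmpalias and Lewis-Pye [BL17].

**Lemma 8 (accurate stages).** *Suppose $O$ does not compute the halting problem. For each $k$, let $(z_{k,s})_s$ be an $O$-estimable sequence tending to zero. No uniformity in $k$ is required. Then there is one infinite set of stages along which $z_{k,s}/\delta_s\to0$ for every $k$.*

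*Proof.* Put $Z_{k,s}=\sum_{i\le k}|z_{i,s}|$. If $\liminf_sZ_{k,s}/\delta_s>0$, then $\delta_s\le CZ_{k,s}$ for some constant $C$ and all $s$ beyond some $s_0$. Searching for $s\ge s_0$ with $Z_{k,s}$ small would then estimate $W$, contrary to Lemma 6. So we can choose $s_1<s_2<\cdots$ with $Z_{k,s_k}<\delta_{s_k}/k$. ∎

## 5 Ties Do Not Persist

We first record what a tie says about the tail. Define

$$z_s(h)=Q_{\xi_s}(h,1)-Q_{\xi_s}(h,0),$$

$$B_s(h)=R_s(h,1)-\tfrac12R_s(h),\qquad Y_s(h)=V_\xi(h)-V_{\xi_s}(h)-\tfrac12R_s(h).$$

The numbers $z_s(h)$ are uniformly $O$-estimable. By (1), they tend to zero at each tie, and $|Y_s(h)|\le\frac12R_s(h)$ at every history.

Fix an integer $L$ with $\gamma^L\le(1-\gamma)/2$, and put $D=2^{L+2}/(1-\gamma)$. The *$m$-cone* of $h$ is the set of histories $hg$ with $0\le|g|<m+L$.

**Lemma 9 (the tail at a tie).** *At every tie $h$,*

$$\max\{|Y_s(h)|,\ (1-\gamma)|B_s(h)|\}\le\frac\gamma2\sum_{a,b}|Y_s(hab)|+|z_s(h)|.\tag{3}$$

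*If the $m$-cone of $h$ consists of ties and $|z_s|\le\beta$ on it, then for all $g$ of length $m$,*

$$R_s(hg)\le(3/4)^mR_s(h)+D\beta.\tag{4}$$

*Proof.* At a tie, $V_\xi(h)=Q_\xi(h,a)$ for both actions. Also $0\le V_{\xi_s}(h)-Q_{\xi_s}(h,a)\le|z_s(h)|$. Subtracting the equations for $Q_\xi$ and $Q_{\xi_s}$ gives, for $a=0,1$,

$$\Big|Y_s(h)-(2a-1)(1-\gamma)B_s(h)-\gamma\sum_bY_s(hab)\Big|\le|z_s(h)|.$$

The half-sum and half-difference of these two relations give (3).

Now iterate (3) through $L$ rounds and use $\sum_{|g|=L}R_s(hg)=2^LR_s(h)$:

$$(1-\gamma)|B_s(h)|\le\tfrac12\gamma^LR_s(h)+\beta\sum_{k<L}(2\gamma)^k\le\tfrac14(1-\gamma)R_s(h)+2^L\beta.$$

Hence $R_s(hab)\le\frac34R_s(h)+D\beta/4$. The same bound holds at every extension of $h$ by fewer than $m$ rounds. Applying it $m$ times gives (4). ∎

**Theorem 10 (ties do not persist).** *If $O$ does not compute the halting problem, then for every Solomonoff prior, $U$-almost every play passes through infinitely many histories that are not ties.*

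For the rest of this section, suppose the theorem fails for $O$ and $w$. We will show that $W$ is $O$-estimable, contradicting Lemma 6.

**Windows.** By Lévy's zero-one law there is a history $h^*$, of length $t_0$, such that under $U^*=U(\cdot|h^*)$ all $h_t$ with $t\ge t_0$ are ties with probability greater than $0.99$. Put $A=2\cdot4^{t_0}$.

For $t\ge t_0$, the *window* $(t,m)$ consists of rounds $t+1,\dots,t+m$. We use three terms.

- The window is *tied* if, with $U^*$-probability greater than $3/4$, the $m$-cone of $h_t$ consists of ties.
- Stage $s$ *passes* the window *at precision $\varepsilon$* if, with $U^*$-probability greater than $3/4$, we have $|z_s|<\varepsilon/(2^{t+m}D)$ throughout the $m$-cone of $h_t$.
- The window is *loaded at stage $s$* if there is $y\in\{0,1\}^m$ such that
$$R_s(hg)\ge2A(3/4)^m\,\delta_s\,2^{-t}$$
whenever $|h|=t$, $|g|=m$ and the opponent's actions in $g$ spell $y$.

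A machine with access to $O$ can search for passing stages. At any positive precision, all sufficiently late stages pass a tied window.

**Lemma 11 (properties of windows).**

*(a) Among windows of length $m$ whose starting times are at least $m+L$ apart, fewer than $4^{m+L}$ are not tied.*

*(b) If a tied window is loaded at stage $s$, and $s$ passes it at precision $\varepsilon$, then $\delta_s\le\varepsilon$.*

*Proof.* (a) Let $\theta$ be the first $t\ge t_0$ at which $h_t$ is not a tie, so $U^*(\theta<\infty)<0.01$. Suppose $(t,m)$ is not tied. With probability at least $0.24$, we have $\theta>t$ and the cone of $h_t$ contains a history that is not a tie. That history is then reached with conditional probability at least $4^{-(m+L)}$. Therefore

$$U^*(t<\theta<t+m+L)\ge0.24\cdot4^{-(m+L)}.$$

These events are disjoint for the windows considered, which proves (a).

(b) The $U$-expectation of $2^tR_s(h_t)$ is $\delta_s$, so its $U^*$-expectation is at most $4^{t_0}\delta_s$. By Markov's inequality, $2^tR_s(h_t)\le A\delta_s$ with $U^*$-probability at least $\frac12$. Some history lies in this event and in both events of probability greater than $3/4$. At that history, (4) gives

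$$2A(3/4)^m\delta_s\le A(3/4)^m\delta_s+2^{-m}\varepsilon.$$

Hence $\delta_s\le\varepsilon$. ∎

**The scale of a stage.** Let $J_s$ be a longest dyadic interval contained in $[W_s,W)$, and let $\ell_s$ be its level. Then

$$\delta_s/4\le|J_s|=2^{-\ell_s}\le\delta_s.\tag{5}$$

Dyadic intervals are nested or disjoint. By maximality, $J_s$ is therefore a union of intervals $I_u$ with $u\ge s$. We use $J_s$ only in the analysis. No machine has to find it.

**Reversing digits.** The first planting serves many scales with one family of strategies. On a dyadic interval the coarse binary digits are constant and the fine digits are uniformly distributed. A strategy that plays the fine digits first thus looks like a fair coin until it reaches the scale of the interval. This is van der Corput's digit reversal, used in the spirit of the counterexamples to differentiation of integrals along rectangles [Sak35].

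**Lemma 12 (betting on $W$).** *There is a measure $\kappa$ on $[0,1)$ with the following properties. It dominates Lebesgue measure and has total mass at most 2. Its values on dyadic intervals are uniformly $O$-estimable. The densities $\kappa(J)/|J|$ of the dyadic intervals $J\ni W$ are unbounded.*

*Proof.* For $n\ge1$ and $1\le k\le4^{n+L}$, put

$$t_{n,k}=t_0+(4^{n+L}-k)(n+L),\qquad j_{n,k}=8^kn.$$

For fixed $n$, the windows $(t_{n,k},n)$ with larger $k$ come earlier. By Lemma 11(a), at least one of these windows is tied.

For $x\in[0,1)$, let $\mu_n^x$ play the binary digits of $x$ in positions $j_{n,k}-n+1,\dots,j_{n,k}$ during the window $(t_{n,k},n)$, for each $k$. In all other rounds it tosses a fair coin. Let $\mu_{n,u}$ be the average of the likelihoods $\mu_n^x$ over $x\in I_u$. These are finite mixtures with computable rational probabilities. Lemma 7 gives $c>0$ with

$$R_s\ge\frac c{n^2}\int_{J_s}\mu_n^x\,dx\qquad\text{for all }n,s.$$

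Write $t=t_{n,k}$ and $j=j_{n,k}$, and suppose $j\le\ell_s\le7j$. For $x$ uniform on $J_s$, the digits played in window $k$ form a constant string $y$. The digits played in earlier windows occupy distinct positions beyond $8j-n\ge7j$, so they are independent fair bits. Hence

$$R_s(hg)\ge\frac c{4n^2}\,\delta_s2^{-t}$$

whenever $|h|=t$ and the opponent spells $y$ in $g$. For all large $n$ we have $c/(4n^2)\ge2A(3/4)^n$. For such $n$ and every $k$,

$$(t_{n,k},n)\text{ is loaded at every stage $s$ with }j_{n,k}\le\ell_s\le7j_{n,k}.\tag{6}$$

Consider the following machine. Its input is $(n,k,q)$, where $q\in[0,1)$ is a multiple of $2^{-j}$ and $j=j_{n,k}$. It searches for a stage $s$ with $W_s\ge q$ that passes $(t_{n,k},n)$ at precision $2^{-6j}$. It then names, with equal probability, either the interval of level $6j$ containing $W_s$ or the next interval of that length to the right.

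Suppose $n$ is large, the window is tied, and $q$ is $W$ rounded down. Then the search succeeds. Any stage it returns has $\delta_s<2^{-j}$, so $\ell_s\ge j$. If $\ell_s\le7j$, then (6) and Lemma 11(b) give $\delta_s\le2^{-6j}$. If $\ell_s>7j$, then (5) gives the same bound. So the machine names the interval containing $W$ with probability $\frac12$.

On other inputs the machine may run forever, and here we use the oracle's completion. For each dyadic $J$ of level $6j$, take the machine that outputs 1 if $J$ is named and 0 if another interval is named. Let $p(J)$ be its completed probability of output 1. Define $\kappa_{n,k,q}$ by spreading mass

$$\frac{p(J)}{\max\{1,\sum_{J'}p(J')\}}$$

uniformly over each $J$. These measures have mass at most one. By (R1), they are uniformly $O$-estimable, and they reproduce the true output probabilities whenever the search succeeds. Set

$$\kappa=\mathrm{Leb}+\sum_{n,k,q}2^{-2j_{n,k}}\,\kappa_{n,k,q}.$$

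The series has mass at most $\sum_{n,k}2^{-j_{n,k}}<1$, with computable remainder bounds. For each large $n$, a tied window gives an interval $J\ni W$ of density at least $2^{-2j-1}2^{6j}$, where $j\ge8n$. These densities are unbounded. ∎

**Choosing the window.** The first planting loses a factor $n^2$, which grows as the windows move later. The second keeps a fixed share of every tail. It rests on the fact that the logarithm of a maximal function oscillates little on every interval [CR80]. We prove the dyadic estimate we need.

*Proof of Theorem 10.* For a dyadic interval $J$, put

$$G(J)=\log_2\max_{J'\supseteq J}\frac{\kappa(J')}{|J'|},$$

where $J'$ ranges over dyadic intervals. This is $O$-estimable, and $0\le G(J_s)\le\ell_s+1$. Since $W$ is irrational, each dyadic interval containing $W$ contains $J_s$ for all large $s$. Lemma 12 therefore gives $G(J_s)\to\infty$.

If $I_u\subseteq J_s$, then $G(I_u)\ge G(J_s)$. If moreover $G(I_u)>G(J_s)+1$, then $I_u$ lies in a dyadic subinterval of $J_s$ with more than twice the density of $J_s$. The maximal such subintervals are disjoint, so their total length is at most $|J_s|/2$. Put $i_s=\lceil G(J_s)\rceil$. We have shown that $i_s\to\infty$, that $i_s\le\ell_s+1$, and that

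$$\sum_{u\ge s:\ |G(I_u)-i_s|\le1}|I_u|\ \ge\ \delta_s/8.\tag{7}$$

An estimable real cannot in general be rounded deterministically, so we use the continuous weights

$$p_u(i)=\tfrac18\max\{0,\ 2-|G(I_u)-i|\},\qquad i=0,1,\dots$$

They sum to at most $\frac12$, and $p_u(i)\ge\frac18$ when $|G(I_u)-i|\le1$.

Let $\chi_{m,i}$ play 1 throughout the window $(t_0+i(m+L),m)$ and toss fair coins elsewhere. Let $\mu'_{m,u}$ be the mixture giving weight $p_u(i)$ to each $\chi_{m,i}$ and the remaining weight to the fair coin. Its likelihoods are positive and uniformly $O$-estimable, so its conditionals are uniformly $O$-estimable too. By Lemma 7 and (7), there is $c'>0$ with

$$R_s\ge\frac{c'}{64m^2}\,\delta_s\,\chi_{m,i_s}\qquad\text{for all }m,s.$$

Fix $m$ with $c'/(64m^2)\ge2A(3/4)^m$, and call $(t_0+i(m+L),m)$ the $i$-th window. At every stage $s$, the $i_s$-th window is loaded. By Lemma 11(a), there is $i_0$ such that all windows from the $i_0$-th on are tied. Choose $s_0$ with $i_s\ge i_0$ for all $s\ge s_0$.

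Now estimate $W$ as follows, using $m,i_0,s_0$ as constants. Given $j$, search for a stage $s\ge s_0$ that passes the $i$-th window at precision $2^{-j}$ for every $i_0\le i\le j+1$. The search succeeds because these windows are tied.

If $\ell_s\le j$, then $i_0\le i_s\le j+1$, and Lemma 11(b) gives $\delta_s\le2^{-j}$. If $\ell_s>j$, then (5) gives $\delta_s\le2^{1-j}$. In both cases $W_s$ is within $2^{1-j}$ of $W$. This contradicts Lemma 6. ∎

## 6 Failure of Convergence for Bayesian Players

Players who randomize with small biases could in principle stay inside a $U$-null set of plays. We exclude this by a further property of the tail: a limit of normalized tails dominates every $O$-limit-computable strategy. A related fact about limit frequencies is due to Muchnik [Muc87].

Call a strategy *balanced at $h$* if it gives each action probability at least $\sqrt\gamma/2$ there.

**Lemma 13 (the opponent is almost a fair coin).** *Suppose $O$ does not compute the halting problem. Let $\pi_1$ be any strategy and let $\pi_2$ be $O$-limit-computable. Let $E$ be the event that, for all large $t$, $h_t$ is a tie for player 1 and $\pi_1$ is balanced at $h_t$. Then, $P^{\pi_1,\pi_2}$-almost surely on $E$,*

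$$\sum_t\big(\pi_2(1|h_t)-\tfrac12\big)^2<\infty.$$

*Proof.* By Lemma 8, choose stages along which $z_s(h)/\delta_s\to0$ at every tie $h$. Pass to a subsequence along which $R_s/\delta_s\to\bar R$ and $Y_s/\delta_s\to\bar Y$ at every history.

Let $\mu_u\to\pi_2$ be a uniformly $O$-estimable sequence. Lemma 7 gives $c>0$ such that, for each $h$,

$$\frac{R_s(h)}{\delta_s}\ge c\sum_{u\ge s}\frac{|I_u|}{\delta_s}\,\mu_u(h)\ \longrightarrow\ c\,\pi_2(h).$$

Thus $\bar R\ge c\pi_2$. The same argument with the fair coin shows that $\bar R$ is positive. It is the likelihood of a strategy. Write $P=P^{\pi_1,\pi_2}$ and $\bar P=P^{\pi_1,\bar R}$, so that $P\le\bar P/c$. Define

$$f(h)=\max\Big\{\frac{|\bar Y(h)|}{\bar R(h)},\ (1-\gamma)\big|\bar R(1|h)-\tfrac12\big|\Big\}\le\tfrac12.$$

Divide (3) by $\delta_s$ and pass to the limit. At a tie $h$ of length $t$ where $\pi_1$ is balanced, this gives

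$$f(h)\le\frac\gamma2\sum_{a,b}\bar R(b|h)f(hab)\le\sqrt\gamma\ \mathbb E_{\bar P}[f(h_{t+1})\mid h_t=h].$$

Fix $t_1$. Let $\theta$ be the first $t\ge t_1$ at which $h_t$ is not a tie or $\pi_1$ is not balanced. For $t\ge t_1$, the numbers $x_t=\mathbb E_{\bar P}[f(h_t)\mathbf 1_{\theta>t}]$ satisfy

$$x_t\le\sqrt\gamma\,\big(x_{t+1}+\bar P(\theta=t+1)\big).$$

Summing from $t_1$ to any $N$ gives $\sum_{t=t_1}^Nx_t\le2/(1-\sqrt\gamma)$. So $\sum_tf(h_t)<\infty$ holds $\bar P$-almost surely on $\{\theta=\infty\}$. As $t_1$ varies, these events cover $E$. Hence $\sum_t|\bar R(1|h_t)-\frac12|<\infty$ almost surely on $E$, under $\bar P$ and therefore under $P$.

Finally, Pinsker's inequality and the chain rule give Solomonoff's bound [Sol78]:

$$2\,\mathbb E_P\sum_t\big(\pi_2(1|h_t)-\bar R(1|h_t)\big)^2\le\sup_t\mathbb E_P\ln\frac{\pi_2(h_t)}{\bar R(h_t)}\le\ln\frac1c.$$

Combining the two sums proves the lemma. ∎

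The following criterion for absolute continuity is standard.

**Lemma 14 (transfer to fair coins).** *Let $P=P^{\pi_1,\pi_2}$ and $S=\sum_t\sum_{i=1,2}(\pi_i(1|h_t)-\frac12)^2$. If $P(E\cap\{S<\infty\})>0$, then $U(E)>0$.*

*Proof.* Choose $M$ with $P(E\cap\{S\le M\})>0$. Let $P'$ follow the two strategies while the running sum, including the current term, is at most $M$, and let it toss fair coins afterwards. Then $P'(E)>0$. A coin of bias $p$ has relative entropy at most $4(p-\frac12)^2$ with respect to a fair coin. So $P'$ has relative entropy at most $4M$ with respect to $U$, and $P'\ll U$. ∎

**Theorem 15 (no convergence).** *Suppose $O$ does not compute the halting problem. In repeated matching pennies with rational $\gamma\in(0,1)$, let each player be Bayes-optimal for some Solomonoff prior and break ties by an $O$-limit-computable strategy. Almost surely there are infinitely many $t$ at which some player is not balanced. At each such time, the continuation strategies are not an $\varepsilon$-Nash equilibrium for*

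$$\varepsilon=\tfrac14(1-\gamma)(1-\sqrt\gamma).$$

*In particular, play converges with probability zero.*

*Proof.* Let $\tau_1,\tau_2$ be the tie-breaking strategies, and suppose the first claim fails. A balanced Bayesian randomizes, so he is at a tie. Hence there is a history $h^*$ for which the following event $E$ has positive probability: the play extends $h^*$, and from $h^*$ on every history is a tie for both players at which $\tau_1$ and $\tau_2$ are balanced.

Let $\pi_i'$ toss fair coins for the first $|h^*|$ rounds and follow $\tau_i$ afterwards. These strategies are $O$-limit-computable. Conditional on $h^*$, they give $E$ the same probability as the original strategies, so $P^{\pi_1',\pi_2'}(E)>0$.

Apply Lemma 13 once for each player. Almost surely on $E$, both sequences of biases are square summable. Lemma 14 then gives $U(E)>0$, contradicting Theorem 10.

An unbalanced player has $|p-\frac12|>(1-\sqrt\gamma)/2$, so the other claims follow from (2). ∎

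The failure of the grain of truth property needs no assumption on tie-breaking.

**Theorem 16 (no grain of truth).** *Suppose $O$ does not compute the halting problem. In repeated matching pennies with rational $\gamma\in(0,1)$, no strategy in $\mathcal P^O_{\rm refl}$ is Bayes-optimal for a Solomonoff prior.*

*Proof.* Suppose $\pi_1\in\mathcal P^O_{\rm refl}$ is Bayes-optimal. The strategy $\pi_2(1|h)=1-\pi_1(1|h)$ is also in the class, so $P^{\pi_1,\pi_2}\ll P^{\pi_1,\xi/W}$. By the Blackwell–Dubins theorem [BD62], the total variation distance between these two distributions, conditioned on $h_t$, tends to zero almost surely under the first.

Put $p_t=\pi_1(1|h_t)$. Against $\xi/W$, the continuation value of $\pi_1$ is at least $\frac12$ by (1). Against $\pi_2$, a round in which $\pi_1$ uses probability $p$ pays

$$2p(1-p)=\tfrac12-2(p-\tfrac12)^2$$

in expectation. The continuation value against $\pi_2$ is therefore at most $\frac12-2(1-\gamma)(p_t-\frac12)^2$. The two values differ by at most the total variation distance, so $p_t\to\frac12$ almost surely.

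Thus $\pi_1$ is eventually balanced, and all late histories are ties. Lemma 13 gives $\sum_t(p_t-\frac12)^2<\infty$ almost surely, which controls the biases of both players. By Lemma 14, ties persist with positive $U$-probability. This contradicts Theorem 10. ∎

*Proof of Theorem 5.* If $O$ computes the halting problem, then $W$ and $\delta_s$ are $O$-estimable. Since $0\le\xi(h)-\xi_s(h)\le\delta_s$ and $\xi(h)>0$, so are the conditionals of $\xi/W$. By (R2), statement 1 implies 2. By (R3), 2 implies 3. By Theorem 16, 3 implies 1.

Under statement 1, both players therefore have Bayes-optimal strategies in the class. Each has positive weight in the other's prior, and each serves as its own tie-breaking rule. Theorem 2 of [KL93] gives 4. Clearly 4 implies 5, and 5 implies 1 by Theorem 15. The last sentence follows from Lemma 2. ∎

## 7 An Application to Thompson Sampling

We turn to unknown games. Let $O$ be a typed reflective oracle, and let $\rho_0,\rho_1,\dots$ enumerate the environment class $\mathcal M^O_{\rm refl}$ of [WHLT25, Sec. 9]. Facts (R1) and (R2) hold for these environments. The actions are 0 and 1, and the percepts include two, named 0 and 1, that carry those rewards. Discounting is geometric as before. Let $\pi_e^*$ be the optimal strategies supplied by (R3).

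Divide time into computable consecutive blocks of unbounded lengths $H_1,H_2,\dots$, as resampling at a growing effective horizon does. At the start of each block, the *exact Thompson sampler* $\pi_{TS}$ draws $e$ with probability proportional to $w(e)\rho_e(h)$. It follows $\pi_e^*$ until the block ends. We identify it with its behavior strategy [WHLT25, Algorithm 3].

**Theorem 17 (weights and Thompson sampling).** *In this setting, the following are equivalent for every Solomonoff prior $w$.*

1. *$O$ computes the halting problem.*
2. *There is an $O$-estimable $\bar w\ge w$ with $\sum_e\bar w(e)=1$.*
3. *$\pi_{TS}\in\mathcal P^O_{\rm refl}$.*

*Proof.* Under 1, the normalized weights $w/W$ are $O$-estimable, which gives 2. They also give 3, because the proof of [WHLT25, Thm. 26] needs only normalized $O$-estimable weights.

Assume 2. Lemma 7 gives $c>0$ with

$$c\,\delta_s\le\sum_{e\ge s}w(e)\le1-\sum_{e<s}\bar w(e).$$

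The right side is $O$-estimable and tends to zero. So $W$ is $O$-estimable, and 1 follows from Lemma 6.

Assume 3, and suppose 1 fails. For each $u$, define a computable environment that gives percept 0, with one exception. If the agent plays 0 before some block $k$, and in that block plays 1 followed by the first $H_k-1$ binary digits of $W_u$, then all percepts after the block are 1.

Let $h^k$ be the all-zero history preceding block $k$. It has likelihood one in each of these environments. From $h^k$, every optimal strategy spells the required string, since any other behavior delays or forfeits the reward.

Let $y_k$ be 1 followed by the first $H_k-1$ digits of $W$. For a strategy $\pi$, let $\pi[y|h^k]$ be the probability that it spells $y$ in block $k$ when shown only percepts 0. Put $q_k=\pi_{TS}[y_k|h^k]$. The definition of the sampler gives

$$\sum_ew(e)\rho_e(h^k)\big(q_k-\pi_e^*[y_k|h^k]\big)=0.$$

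Let $z_{k,s}$ be this sum with $w_s$ in place of $w$. For fixed $k$ it is $O$-estimable and tends to zero. For large $s$, all $W_u$ with $u\ge s$ share their first $H_k-1$ digits with $W$. Lemma 7 then gives

$$z_{k,s}=\sum_e(w-w_s)(e)\,\rho_e(h^k)\big(\pi_e^*[y_k|h^k]-q_k\big)\ge(c-q_k)\,\delta_s,$$

with a rational $c>0$ independent of $k$. By Lemma 8, $q_k\ge c$ for every $k$.

For a binary string $y$, let $r(y)$ be the probability $\pi_{TS}[1y|h^k]$ of beginning block $k$ with $1y$, where $k$ is the first block longer than $|y|$. This is $O$-estimable by assumption 3. It sums to at most one over the strings of each length, and it is at least $c$ on every prefix of $W$.

We finish with the usual argument for trees of bounded width. The strings all of whose prefixes satisfy $r\ge c$ form a tree of width at most $1/c$. It has finitely many infinite paths, so some prefix $y^*$ isolates $W$ among them. A machine with access to $O$ can verify that a string is outside the tree. By König's lemma, it can therefore eventually reject each extension of $y^*$ that is not a prefix of $W$. This computes the digits of $W$, contradicting Lemma 6. ∎

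Completing each weight separately, as considered in [WHLT25, Sec. 9], produces an $O$-estimable $\bar w\ge w$. For a Solomonoff prior and a limit-computable oracle, the completed weights therefore never sum to one.

## 8 Conclusion

In repeated matching pennies, a reflective class cannot combine a limit-computable oracle, a Solomonoff prior and exact Bayes-optimality. Any two of the three are available. Normalized computable priors give up the second, the strategy $\zeta$ of [WHLT25] gives up the third, and an oracle that computes the halting problem gives up the first. The obstruction is present for every universal machine.

**Future work.** Theorem 15 assumes $O$-limit-computable tie-breaking. We do not know whether more complicated tie-breaking can restore convergence for some oracle that does not compute the halting problem. The theorem gives infinitely many departures from equilibrium but no lower bound on their frequency. Finally, Theorem 17 removes the grain of truth for exact Thompson samplers, but does not decide whether they converge in self-play for another reason.
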